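# The price of symmetry in transductive support vector machines with pairwise kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

When a support vector machine is trained on ordered pairs of objects, with an order-invariant kernel and symmetric or antisymmetric labels, some optimal classifier has the same symmetry as the labels. For transductive support vector machines, Gnecco (2016) showed that the label-switching algorithm can be run so that all its iterates have this symmetry. We show that in the transductive problem every symmetric solution can be far from optimal, and we determine how far for the Gaussian kernel. If the optimal value is at most $v$, the worst-case value of the best symmetric solution is $\exp(\Theta(\log^2 v))$ for bounded data in fixed dimension, $\exp(\Theta(\log^3 v))$ for arbitrary data in fixed dimension, and $\exp(\Theta(\sqrt v\log v))$ for bounded data in arbitrary dimension. The lower bounds hold for every penalty parameter, and the upper bounds do not depend on the number of examples. For antisymmetric labels, no bound in terms of $v$ exists.

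## 1. Introduction

In many learning problems an example is an ordered pair of objects, and one knows in advance how its label responds to an exchange of the two. A similarity label stays the same, whereas a preference label changes sign. It is natural to require the same behavior from the classifier, and to ask how much this raises the optimal value of the training problem.

For a supervised Support Vector Machine (SVM) with an order-invariant kernel, the requirement costs nothing. This was proved in (Brunner et al., 2012) for symmetric labels, and in (Gnecco, 2016, Theorem 1) for antisymmetric ones. The latter work also treats transductive SVMs (Joachims, 1999), where the labels of the unsupervised examples are optimization variables. Its Theorem 4 shows that the multiple label-switching algorithm of (Sindhwani and Keerthi, 2006) can be kept within the symmetric, or antisymmetric, labelings. Since the transductive problem is nonconvex, this leaves open whether those labelings contain an optimal, or nearly optimal, solution.

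**Contributions.** We answer this question in the negative, with matching bounds. For the Gaussian kernel and symmetric labels, suppose that the optimal value is at most $v$. The worst-case value of the best symmetric solution is then as follows.

| | Data in a fixed ball | Arbitrary data |
|---|---|---|
| Fixed dimension | $\exp(\Theta(\log^2 v))$ | $\exp(\Theta(\log^3 v))$ |
| Arbitrary dimension | $\exp(\Theta(\sqrt v\log v))$ | between $\exp(\Omega(\sqrt v\log v))$ and $\exp(O(v^2))$ |

The lower bounds apply to all symmetric solutions, so no initialization or selection rule lets a symmetry-preserving algorithm avoid them. The upper bounds show that the examples are the worst possible in three of the four regimes, up to a constant in the exponent. We also show that the two constraints, which behave alike in supervised learning, now differ: the best antisymmetric solution can have arbitrarily large value while the optimum stays at most $50$.

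**Related works.** Gaps between heuristic and globally optimal transductive SVMs were observed experimentally in (Chapelle et al., 2006). Symmetry breaking in model classes that are not closed under group averaging is studied in (Chlon and Chlon, 2026). Our class is closed under averaging, and the obstruction comes from the loss. We know of no earlier bounds on the cost of symmetry in transductive SVMs.

The closest technical results concern intersections of two halfspaces. Minsky and Papert (1969) showed that their polynomial sign representations need unbounded degree. A logarithmic upper bound was obtained in (Beigel et al., 1995) from the rational functions of (Newman, 1964), and was turned into quasi-polynomial margin bounds for polynomial kernels in (Klivans and Servedio, 2008). The matching degree lower bound is due to Sherstov (2013), and a related quasi-polynomial bound on sign-rank to Bun et al. (2021). We use both the construction of Beigel et al. and Sherstov's theorem. The first entry of the table is the analogue of those results, whereas the other two tight rates come from properties of the Gaussian kernel. Bounding kernel norms from below by averaging and polynomial approximation is also the approach of (Daniely et al., 2014), for a different problem.

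**Organization of the paper.** Section 2 states the problem, and Section 3 collects the tools. Section 4 contains the main theorem and the examples. Section 5 treats antisymmetric labels and other kernels, and Section 6 concludes. The proofs are given in the Appendix.

## 2. Symmetry and antisymmetry constraints in the transductive problem

We adopt the setting of (Gnecco, 2016). An ordered pair $(a,b)$ has a feature vector $X_{ab}=(x_a,x_{ab},\tilde x_{ab},x_b)\in\mathbb R^n$, made of individual features $x_a,x_b$ and group features $x_{ab},\tilde x_{ab}$. Any of the blocks may be empty. Reversing the pair gives
$$X_{ba}=\mathcal T X_{ab}:=(x_b,x_{ab},-\tilde x_{ab},x_a),$$
so $\mathcal T$ is an orthogonal involution. A kernel $K$ is *order-invariant* if $K(\mathcal Tx,\mathcal Tx')=K(x,x')$. In that case $h\mapsto h\circ\mathcal T$ is an isometry of its reproducing kernel Hilbert space $H$.

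A *classifier* is a function $f=h+\gamma$ with $h\in H$ and $\gamma\in\mathbb R$, and we call $\|h\|$ its norm. It is *symmetric* if $h\circ\mathcal T=h$, and *antisymmetric* if $h\circ\mathcal T=-h$ and $\gamma=0$.

The training set $I$ consists of a set $I_L$ of supervised ordered pairs and a set $I_U$ of unsupervised ones, both finite and closed under reversal. Given $C>0$, the transductive SVM (Gnecco, 2016, problem (45)) minimizes
$$\tfrac12\|h\|^2+C\sum_{(a,b)\in I}\bigl(1-y_{ab}f(X_{ab})\bigr)_+ \tag{1}$$
over the classifier $f$ and the labels $y_{ab}\in\{-1,1\}$ of the pairs in $I_U$. Minimizing over these labels first leaves
$$\Phi(f):=\tfrac12\|h\|^2+C\sum_{I_L}\bigl(1-y_{ab}f(X_{ab})\bigr)_++C\sum_{I_U}\bigl(1-|f(X_{ab})|\bigr)_+ .$$
We call each term of the two sums the *loss* of the corresponding pair.

Let $V$ be the optimal value. If $y_{ab}=y_{ba}$ on $I_L$, let $V^{\rm sym}$ be the optimal value of (1) when this condition is also imposed on $I_U$. Define $V^{\rm anti}$ in the same way from the condition $y_{ab}=-y_{ba}$. Every iterate covered by (Gnecco, 2016, Theorem 4) has value at least $V^{\rm sym}$ or $V^{\rm anti}$, respectively.

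**Lemma 1** *Let $K$ be order-invariant. The following hold.*

(a) *For symmetric supervised labels, $V^{\rm sym}$ is the minimum of $\Phi$ over symmetric classifiers. Moreover, if $\Phi(f)<V^{\rm sym}$, then $f(X_{ab})f(X_{ba})<0$ for some $(a,b)\in I_U$.*

(b) *For antisymmetric supervised labels, $V^{\rm anti}$ is the minimum of $\Phi$ over antisymmetric classifiers.*

**Remark 1** In the examples, each unordered pair uses two new objects, so any finite list of orbits $\{x,\mathcal Tx\}$, with repetitions allowed, defines a training set. Group features are only a convenience. Indeed, the isometry $x\mapsto(x,\mathcal Tx)/\sqrt2$ turns any example for the Gaussian kernel into an equivalent one that has individual features only and twice the dimension.

## 3. Preliminaries: the Gaussian kernel and polynomial sign patterns

Except in Section 5.2, the kernel is $K(x,x')=e^{-|x-x'|^2/2}$, where $|\cdot|$ is the Euclidean norm. Other widths reduce to this one by rescaling. We use two standard descriptions of $H$.

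(a) *Power series* (Steinwart et al., 2006). The elements of $H$ are the functions $h(x)=e^{-|x|^2/2}\sum_\alpha c_\alpha x^\alpha$ for which $\|h\|^2=\sum_\alpha\alpha!\,c_\alpha^2$ is finite.

(b) *Fourier integrals* (Wendland, 2005, Theorem 10.12). They are also the real functions $h(x)=\int e^{i\langle\xi,x\rangle}\psi(\xi)\,d\xi$ for which $\|h\|^2=\int|\psi|^2/\mu$ is finite, where $\mu$ is the standard normal density. We call $\psi$ the *density* of $h$.

By the Cauchy–Schwarz inequality, every $h\in H$ extends to an entire function on $\mathbb C^n$, and for real $x,x',y$,
$$|h(x+iy)|\le\|h\|e^{|y|^2},\qquad |h(x)-h(x')|\le\|h\|\,|x-x'|. \tag{2}$$

We also use two results on polynomials.

(c) *Approximation of the absolute value* (Bernstein, 1914). There are constants $c_1,c_2>0$ such that, for every $d\ge1$, the least uniform error in approximating $|t|$ on $[-1,1]$ by a polynomial of degree at most $d$ lies between $c_1/d$ and $c_2/d$.

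(d) *Intersection of two majorities* (Sherstov, 2013; Theorem 1.10 in the arXiv version). Let $N$ be odd. Suppose that a polynomial in $(z,z')\in\{-1,1\}^N\times\{-1,1\}^N$ is positive when $\sum z_i$ and $\sum z'_i$ are both positive, and negative otherwise. Then its degree is $\Omega(\log N)$.

For $\delta>0$, define three subsets of the $(p,q)$-plane:
$$D_+:=\{p\ge|q|+\delta\},\qquad D_-:=\{p\le-|q|-\delta\},\qquad D_0:=\{|q|\ge|p|+\delta\}.$$
The function $p+q$ is at least $\delta$ on $D_+$ and on the upper half of $D_0$. It is at most $-\delta$ on $D_-$ and on the lower half of $D_0$. Giving both halves the same sign is harder, as the following consequence of (d) shows.

**Lemma 2** *There is $c_0>0$ with the following property for all small $\delta$. If, within $[-1,1]^2$, a polynomial is positive on $D_+$, negative on $D_-$, and of one strict sign on $D_0$, then its degree is at least $c_0\log(1/\delta)$.*

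## 4. The price of symmetry for the Gaussian kernel

For $n\ge2$ and $0<B\le\infty$, let $\Pi_{n,B}(v)$ be the supremum of $V^{\rm sym}$ over all $C>0$ and all training sets with symmetric supervised labels such that:

- the feature vectors have dimension at most $n$ and norm at most $B$;
- the optimal value satisfies $V\le v$.

Set $\Pi_{\infty,B}:=\sup_n\Pi_{n,B}$. Our main result is the following.

**Theorem 1** *Fix $2\le n<\infty$ and $0<B<\infty$. The following hold as $v\to\infty$, with constants that may depend on $n$ and $B$.*

(a) $\log\Pi_{n,B}(v)=\Theta(\log^2v)$.

(b) $\log\Pi_{n,\infty}(v)=\Theta(\log^3v)$.

(c) $\log\Pi_{\infty,B}(v)=\Theta(\sqrt v\,\log v)$.

(d) $\log\Pi_{\infty,\infty}(v)=O(v^2)$.

*The lower bounds remain valid when $C>0$ is prescribed.*

### 4.1 Lower bounds: three families of examples

Let $S_+,S_-,S_0$ be compact $\mathcal T$-invariant sets. They will carry the positive, negative and unsupervised examples. A classifier *separates* this triple if it is at least $1$ on $S_+$, at most $-1$ on $S_-$, and at least $1$ in absolute value on $S_0$.

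**Lemma 3** *Suppose that $h+\gamma$ separates the triple, and that every symmetric classifier separating it has norm at least $W>0$. Then, for every $C>0$, there is a training set in $S_+\cup S_-\cup S_0$, with symmetric supervised labels, for which $V\le\|h\|^2/2$ and $V^{\rm sym}\ge W^2/8$.*

Each example pulls back $D_+,D_-,D_0$ through a symmetric function $p(x)$ and an antisymmetric function $q(x)$. The set $S_0$ is always the union of two connected sets exchanged by $\mathcal T$. A symmetric separating classifier must therefore have a single sign on $S_0$, whereas an unconstrained one may follow the sign of $p+q$.

**Example A (one corner).** Let $\mathcal T(x_1,x_2)=(x_1,-x_2)$ on $\mathbb R^2$. For $\bullet\in\{+,-,0\}$, set $S_\bullet:=\delta\cdot(D_\bullet\cap[-1,1]^2)$.

**Example B (two interlocking combs).** Let $\mathcal Tx=-x$ on $\mathbb R^2$. Put $\ell:=\log(1/\delta)$ and $\omega:=\sqrt\ell$. Let $A$ be the least integer multiple of $2\pi/\omega$ with $A\ge\ell^2$, and set
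$$p(x):=\cos\omega x_1,\qquad q(x):=2\sin\omega x_2,\qquad Z:=[-A,A]^2 .$$
Let $S_\pm:=\{x\in Z:(p(x),q(x))\in D_\pm\}$. Let $S_0:=U\cup(-U)$, where $U$ is the union of:

- the teeth $\{x\in Z:q(x)\ge|p(x)|+\delta\}$;
- the horizontal segments $\{q(x)=2,\ -A\le x_1\le2A,\ |x_2|\le A\}$;
- the spine $\{x_1=2A,\ |x_2|\le A\}$.

**Example C (many orthogonal directions).** Let $0<B\le1$, $\eta:=B^2/16$ and $\theta:=e^{-B^2/4}$. Write $x=(q,z)\in\mathbb R\times\mathbb R^N$, and let $\mathcal T(q,z)=(-q,z)$. Let $\Gamma$ be the curve on the unit sphere of $\mathbb R^N$ that joins the basis vectors $e_1,\dots,e_N$ by consecutive quarter circles. Set
$$p(x):=1-\theta e^{|x|^2/2},$$
$$S_\bullet:=\bigl\{x=(q,su):\ s>0,\ u\in\Gamma,\ (p(x),q)\in D_\bullet\cap[-\eta,\eta]^2\bigr\}.$$

**Theorem 2** *For all small $\delta$, each triple is separated by a classifier $h+\gamma$ with $\|h\|^2/2\le v$, while every symmetric separating classifier has norm at least $W$, where:*

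(a) *in Example A, $v=4\delta^{-4}$ and $W=\exp(c\log^2(1/\delta))$;*

(b) *in Example B, $v=\delta^{-4}$ and $W=\exp(c\log^3(1/\delta))$;*

(c) *in Example C, $v=4\delta^{-2}$ and $W=\min\{\sqrt N/2,\ \exp(c\,\delta^{-1}\log(1/\delta))\}$.*

*The constant $c>0$ and the threshold on $\delta$ are absolute in (a) and (b), and depend only on $B$ in (c).*

**Remark 2** By Lemma 3 and part (c), for every large $n$ there are training sets in the unit ball of $\mathbb R^n$ with
$$V=O\bigl((\log n/\log\log n)^2\bigr),\qquad V^{\rm sym}=\Omega(n).$$

**Remark 3** The classifiers $h+\gamma$ constructed in the proof have opposite signs at $x$ and $\mathcal Tx$ for all $x\in S_0$, so they label exactly half of $I_U$ as positive. Hence the lower bounds persist under the balancing constraint $r=1/2$ of (Gnecco, 2016, Remark 7). The upper bounds concern problem (1), which has no such constraint.

### 4.2 Upper bounds: symmetrizing an optimal classifier

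The average of $f$ and $f\circ\mathcal T$ may vanish on the unsupervised examples. We imitate instead the sign of the symmetric function $f_\wedge:=\min\{f,f\circ\mathcal T\}$.

**Lemma 4** *Let the supervised labels be symmetric, and let $\Phi(f)\le v$. Suppose that a symmetric classifier $g=k+\beta$ satisfies $g(x)\operatorname{sgn}f_\wedge(x)\ge1$ at every training vector $x$ with $|f(x)|,|f(\mathcal Tx)|\ge1/2$. Then*
$$V^{\rm sym}\le\tfrac12\|k\|^2+4v\,(1+\|k\|+|\beta|).$$

The *weight* of a polynomial is the sum of the absolute values of its coefficients. Part (a) of the next lemma is a version of the construction in (Beigel et al., 1995).

**Lemma 5** *For $R\ge2$, there are real polynomials $P(s,t)$ and $Q(s,t)$, symmetric in $s$ and $t$, for which the following hold.*

(a) *$P$ has degree $O(\log R)$ and weight $O(1)$. For real $s,t$ with $1/4\le|s|,|t|\le3R$, one has $P(s,t)\operatorname{sgn}\min\{s,t\}\ge1$.*

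(b) *$Q$ has degree $O(R)$, $Q(0,0)=0$, and $Q(Rs,Rt)$ has weight $e^{O(R)}$. For real $s,t$ with $|s|,|t|\le2R$, one has $|Q(s,t)-\min\{s,t\}|\le1/8$.*

Since $H$ is not closed under products, these polynomials cannot be applied directly. The last lemma brings us back into $H$.

**Lemma 6** *Let $\mathcal T$ be any orthogonal involution of $\mathbb R^n$, let $R\ge2$, and let $\|h\|\le R$. The following hold.*

(a) *Let $F$ be entire, real on $\mathbb R^n$ and $\mathcal T$-invariant, with $|F|\le M$ on the complex ball of radius $\rho\ge\max\{2B,1\}$. For every integer $D\ge0$ there is an invariant $k\in H$ with*
$$\sup_{x\in\mathbb R^n,\ |x|\le B}|k(x)-F(x)|\le2Me^{\rho^2/2}(B/\rho)^{D+1},\qquad\|k\|\le Me^{\rho^2/2}(n+D)^{D/2}.$$

(b) *There is $h_0\in H$, with $|h-h_0|\le1/8$ on $\mathbb R^n$, that has the following property. If $|\gamma|\le R+1$ and $P$ is a real symmetric polynomial of degree $d\ge1$ and weight $w$, then $P(h_0+\gamma,h_0\circ\mathcal T+\gamma)$ is a symmetric classifier $k+\beta$ with $\beta=P(\gamma,\gamma)$ and*
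$$\|k\|+|\beta|\le w\exp\bigl(O(d^2(n+\log R))\bigr),$$
*where the implied constant is absolute.*

(c) *There are a $\mathcal T$-invariant subspace $E$ of dimension at most $128R^2+1$, and a function $u$ of norm at most $R$ in the Gaussian space on $E$, such that*
$$\bigl|h(x)-u(x_E)e^{-|x-x_E|^2/2}\bigr|\le1/8\quad\text{for all }x\in\mathbb R^n.$$
*Here $x_E$ is the orthogonal projection of $x$ onto $E$.*

## 5. Extensions

### 5.1 Antisymmetric labels

By Theorem 1 (d), $V^{\rm sym}$ is bounded by a function of $V$ alone. This fails for $V^{\rm anti}$, already for bounded planar data.

**Theorem 3** *For every $C>0$ and every $m\ge1$, there is a training set in the closed unit disc, with antisymmetric supervised labels and $|I_U|=2m$, such that $V\le50$ and $V^{\rm anti}=\Omega(m^{2/3})$. The implied constant depends only on $C$.*

### 5.2 Other order-invariant kernels

Two elementary facts put Theorem 1 in context. For the linear kernel the price of symmetry is the largest that the sample size allows, whereas for some graph kernels symmetry is free.

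**Theorem 4** *Let $K$ be order-invariant, let the supervised labels be symmetric, and let $|I_U|=2m$. The following hold.*

(a) *$V^{\rm sym}\le(m+1)^2V$. The factor is best possible for the linear kernel in the plane, even among instances with $V\le1$.*

(b) *If the Gram matrix of the distinct training vectors has an inverse with nonpositive off-diagonal entries, then $V^{\rm sym}=V$.*

Part (b) is an instance of the usual lattice argument for submodular functions (Topkis, 1998). It covers the kernel $(L+\varepsilon\,\mathrm{Id})^{-1}$ with $\varepsilon>0$, where $L$ is the Laplacian of a graph on the training vectors that has $\mathcal T$ as an automorphism.

## 6. Conclusions

The symmetry of optimal supervised SVMs does not extend to transductive SVMs with the Gaussian kernel, even up to a polynomial loss in the objective. An algorithm that preserves symmetry at every iteration is therefore solving a constrained problem whose value can be much larger than that of (1). We have found the order of the logarithm of the worst-case gap in three regimes. When neither the dimension nor the radius of the data is bounded, we have only shown that $\log\Pi_{\infty,\infty}(v)$ lies between $\Omega(\sqrt v\log v)$ and $O(v^2)$, and its exact order remains open.

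## Appendix: Proofs

**Proof of Lemma 1.** (a) Fix a symmetric labeling. The objective (1) is convex in $f$ and has the same value at $f$ and $f\circ\mathcal T$. Their average is symmetric and does at least as well. Conversely, suppose that $f(X_{ab})f(X_{ba})\ge0$ on $I_U$, as is the case for symmetric $f$. Then the best labeling for $f$ can be chosen symmetric, so $\Phi(f)\ge V^{\rm sym}$.

(b) For an antisymmetric labeling, average $f$ with $-f\circ\mathcal T$. Conversely, the best labeling for an antisymmetric $f$ can be chosen antisymmetric. ∎

**Proof of Lemma 2.** Call the polynomial $P$. Replacing it by $-P(-p,q)$ if necessary, assume that it is negative on $D_0\cap[-1,1]^2$. Let $N$ be the largest odd integer not exceeding $1/\delta$.

The means $s,t$ of two vectors $z,z'\in\{-1,1\}^N$ satisfy $\delta\le|s|,|t|\le1$. The point $(p,q)=(\frac{s+t}2,\frac{s-t}2)\in[-1,1]^2$ lies in $D_+$ if both means are positive, in $D_-$ if both are negative, and in $D_0$ otherwise. Now apply Section 3 (d) to $P(p,q)$, regarded as a polynomial in $(z,z')$. ∎

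**Proof of Lemma 3.** Take a finite $1/(2W)$-net of each of the three sets. Use each net point as the feature vector of $\lceil W^2/C\rceil$ ordered pairs, and add the reversed pairs. Label the pairs from $S_\pm$ by $\pm1$, and leave those from $S_0$ unsupervised. Then $h+\gamma$ has no loss, so $V\le\|h\|^2/2$.

Suppose that a symmetric $g=k+\beta$ has $\Phi(g)<W^2/8$. Then $\|k\|<W/2$, and the loss at each net point is below $1/8$. By (2), $g$ changes by at most $1/4$ over distance $1/(2W)$. Hence $2g$ separates the triple and has norm below $W$, a contradiction. ∎

**Proof of Theorem 2.** Throughout, $g=k+\beta$ is a symmetric separating classifier and $w:=\|k\|$. Since $g$ takes both signs, $|\beta|\le w$. By (2),
$$|g(x+iy)|\le2we^{|y|^2}. \tag{3}$$

(a) On the three sets, $|x|\le\sqrt2\delta\le1/2$ and $|x_1+x_2|\ge\delta^2$. So $h(x):=2\delta^{-2}(x_1+x_2)e^{-|x|^2/2}$ separates them, and $\|h\|^2/2=4\delta^{-4}$.

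The set $S_0$ consists of two triangles exchanged by $\mathcal T$, so $g$ has one sign on it. Let $d$ be the largest integer strictly below $c_0\log(1/\delta)$. By (3) and Cauchy's estimate, the homogeneous part of degree $j$ of $g$ is at most $6w|x|^j$ in absolute value. On the three sets, the Taylor polynomial of degree $d$ is therefore within $12w(\sqrt2\delta)^{d+1}$ of $g$.

If this number were below $1$, the Taylor polynomial would have the signs of $g$. After rescaling by $\delta$, this would contradict Lemma 2. Hence $w\ge\frac1{12}(\sqrt2\delta)^{-c_0\log(1/\delta)}$.

(b) *Step 1: a separating classifier.* Define
$$\chi(t):=e^{-t^2/(8A^2)},\qquad r(t):=4e^{-(t-2A)^2/2}-4e^{-(t+2A)^2/2},$$
$$h_1(x):=\chi(x_2)\bigl[\chi(x_1)\,(p(x)+q(x))+r(x_1)\bigr].$$
One has $1/2\le\chi\le1$ on $[-2A,2A]$. The function $r$ is odd and is nonnegative on $[0,\infty)$. For small $\delta$, it also satisfies $|r|\le\delta/4$ on $[-A,A]$ and $r(2A)\ge7/2$.

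It follows that $\pm h_1\ge\delta/8$ on $S_\pm$. Moreover, $q-|p|$ is at least $\delta$ on the teeth, at least $1$ on the horizontal segments, and at least $-3$ on the spine. In all three cases,
$$\chi(x_2)\bigl[\chi(x_1)(q-|p|)+r(x_1)\bigr]\ge\delta/8 .$$
Since $p$ and $\chi$ are even while $q$ and $r$ are odd, this gives $h_1\ge\delta/8$ on $U$ and $h_1\le-\delta/8$ on $-U$. Thus $h:=8h_1/\delta$ separates the triple.

To bound its norm, put $b:=2A$. The density of $\chi(t)e^{i\lambda t}$ is $b(2\pi)^{-1/2}e^{-b^2(\xi-\lambda)^2/2}$. Using $\xi^2/2\le(\xi-\lambda)^2+\lambda^2$, the integral in Section 3 (b) is at most
$$\frac{b^2e^{\lambda^2}}{\sqrt{2(b^2-1)}}\le be^{\lambda^2}.$$
So, in one dimension, $\|\chi\|\le\sqrt b$, the functions $\chi(t)\cos\omega t$ and $\chi(t)\sin\omega t$ have norm at most $\sqrt{b/\delta}$, and $\|r\|\le8$. Norms multiply under tensor products. Hence $\|h\|=O(\ell^2\delta^{-3/2})$, and $\|h\|^2/2\le\delta^{-4}$ for small $\delta$.

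*Step 2: periodization.* Because $A$ is a multiple of the period, every point of a tooth can be moved vertically, within the tooth, to a horizontal segment. All these segments meet the spine. So $U$ is connected, and $g$ has one sign on $S_0$.

Suppose that $w\le\exp(c\ell^3)$, where $c:=\min\{1,c_0^2/48\}$. Put $a:=2\pi/\omega$ and
$$u(x):=e^{-|x|^2/2}g(x),\qquad G(x):=a^2\sum_{\lambda\in a\mathbb Z^2}u(x+\lambda).$$
Let $x\in\mathbb R^2$ satisfy $(p(x),q(x))\in D_\bullet$. All its translates $x+\lambda$ that lie in $Z$ belong to $S_\bullet$. At these points $g$ has a common sign and $|g|\ge1$. Their weights $a^2e^{-|x+\lambda|^2/2}$ form a Riemann sum that tends to $2\pi$ as $\delta\to0$, uniformly in $x$.

The translates outside $Z$ contribute at most
$$2we^{-A^2/4}\,a^2\sum_\lambda e^{-|x+\lambda|^2/4}=O\bigl(e^{\ell^3-\ell^4/4}\bigr)=o(1).$$
Hence, for small $\delta$, $|G(x)|\ge2$ and $G(x)$ has the sign that $g$ has on $S_\bullet$.

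*Step 3: truncation.* By (3), the entire extension of $u$ satisfies $|u(x+iy)|\le2we^{-|x|^2/2+3|y|^2/2}$. Shifting the contour to $y=-\xi/3$ in $\hat u(\xi):=\int u(x)e^{-i\langle\xi,x\rangle}dx$ gives
$$|\hat u(\xi)|\le4\pi w\,e^{-|\xi|^2/6}.$$
By Poisson summation, $G(x)=\sum_{j\in\mathbb Z^2}\hat u(\omega j)e^{i\omega\langle j,x\rangle}$.

Let $d$ be the largest integer strictly below $c_0\ell$, and let $G_d$ be the part of this series with $|j_1|+|j_2|\le d$. Each omitted index has $|j|^2\ge c_0^2\ell^2/2$. Since $\omega^2=\ell$,
$$|G-G_d|\le4\pi w\,e^{-c_0^2\ell^3/24}\sum_{j\in\mathbb Z^2}e^{-\ell|j|^2/12}=o(1).$$
So the real trigonometric polynomial $G_d$ has the signs found in Step 2.

Average $G_d$ over the group generated by the reflections $x_1\mapsto-x_1$ and $x_2\mapsto\pi/\omega-x_2$. These fix $p$ and $q$, so the signs are retained. The average is a linear combination of the functions
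$$\cos(j_1\omega x_1)\cos\bigl(j_2(\omega x_2-\pi/2)\bigr)=T_{j_1}(p)\,T_{j_2}(q/2),\qquad j_1,j_2\ge0,\quad j_1+j_2\le d,$$
where $T_j$ is the Chebyshev polynomial of degree $j$. It is thus a polynomial of degree at most $d$ in $(p,q)$. The range of $(p,q)$ contains $[-1,1]^2$, so this contradicts Lemma 2.

(c) For $(p,q)\in[-\eta,\eta]^2$, the corresponding points $x=(q,su)$ satisfy
$$|x|^2=q^2+s^2=B^2/2+2\log(1-p)\in[B^2/4,\,3B^2/4].$$
Since $q^2<B^2/4$, this determines $s>0$ as a continuous function of $(p,q)$. So the three sets are compact and lie in the ball of radius $B$, and $S_0$ is the union of two connected sets exchanged by $\mathcal T$. The classifier
$$\frac2\delta\Bigl[(1+q)e^{-|x|^2/2}-\theta\Bigr]=\frac2\delta\,e^{-|x|^2/2}\,(p(x)+q)$$
separates the triple, and half its squared norm is $4\delta^{-2}$.

Suppose that $w\le\sqrt N/2$. Expanding in kernel values gives
$$\Bigl\|\frac1N\sum_{j=1}^NK\bigl(\cdot,(q,se_j)\bigr)-e^{-s^2/2}K\bigl(\cdot,(q,0)\bigr)\Bigr\|^2=\frac{1-e^{-s^2}}N\le\frac1N .$$
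Hence the mean of $g$ over the points $(q,se_j)$ is within $1/2$ of $\beta+e^{-s^2/2}k(q,0)$. Multiply the latter expression by $e^{|x|^2/2}=(1-p)/\theta\ge1$. We obtain that, on each $D_\bullet\cap[-\eta,\eta]^2$, the function
$$G(p,q):=\frac\beta\theta(1-p)+F(q),\qquad F(q):=e^{q^2/2}k(q,0),$$
has the sign of $g$ on $S_\bullet$ and absolute value at least $1/2$.

Comparing the points $(\eta,0)$ and $(-\eta,0)$ gives $\kappa:=-\beta/\theta\ge1/(2\eta)\ge1$. Write $G=\kappa\,(p-\varphi(q))$, where $\varphi:=1-F/\kappa$. Let $\delta<\eta/2$ and $|q|\le\eta/2$. The signs on $D_\pm$ give $|\varphi(q)|\le|q|+\delta$. If $|q|\ge\delta$, the points $(\pm(|q|-\delta),q)$ lie in $D_0$. They give $\varphi(q)\ge|q|-\delta$ if $g<0$ on $S_0$, and $\varphi(q)\le-|q|+\delta$ if $g>0$ on $S_0$. In either case, one of the two functions $\pm\varphi$ is within $3\delta$ of $|q|$ on all of $[-\eta/2,\eta/2]$.

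By Section 3 (a), $F(q)=\sum_jF_jq^j$ with $\sum_jj!\,F_j^2\le w^2$. By the Cauchy–Schwarz inequality, the Taylor polynomial of degree $d$ of $\varphi$ has error at most $2w/\sqrt{(d+1)!}$ on $[-1,1]$. Section 3 (c), rescaled to $[-\eta/2,\eta/2]$, now yields
$$\frac{c_1\eta}{2d}\le3\delta+\frac{2w}{\sqrt{(d+1)!}} .$$
For $d:=\lfloor c_1\eta/(8\delta)\rfloor$ the left-hand side is at least $4\delta$. Therefore
$$w\ge\tfrac\delta2\sqrt{(d+1)!}=\exp\bigl(\Omega(\delta^{-1}\log(1/\delta))\bigr).\qquad∎$$

**Proof of Lemma 4.** Call an ordered pair good if both it and its reverse have loss at most $1/2$ under $f$. At most $4v/C$ ordered pairs are not good. At a good pair, $|f|$ and $|f\circ\mathcal T|$ are at least $1/2$. If the pair is supervised, both functions have the sign of its label. So $g$ has no loss on good pairs. On any other pair its loss is at most $1+\|k\|+|\beta|$. Summing and applying Lemma 1 gives the claim. ∎

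**Proof of Lemma 5.** (a) Put
$$\nu(s):=\prod_{j=-2}^{\lceil\log_23R\rceil}(1+2^{-j}s)^2,\qquad\sigma(s):=\nu(s)+\nu(-s),$$
$$P(s,t):=4\nu(s)\nu(t)-2\sigma(s)\sigma(t).$$
The degree of $P$ is $O(\log R)$, and its weight is at most $12\nu(1)^2=O(1)$.

For $1/4\le s\le3R$, some index $j$ in the product has $2^{-j}s\in[1,2]$. Hence $0\le\nu(-s)\le\nu(s)/9$, and also $\nu(s)\ge1$. If $s$ and $t$ are both positive, then $P\ge(4-200/81)\nu(s)\nu(t)\ge1$. If, say, $s$ is negative, then $\nu(s)\le\sigma(s)/10$ and $\nu(t)\le\sigma(t)$. So $P\le-\frac85\sigma(s)\sigma(t)\le-1$.

(b) By Section 3 (c), some polynomial of degree $O(R)$ is within $1/(32R)$ of $|t|$ on $[-1,1]$. Take its even part and subtract the value at $0$. The result $\tau$ is even, vanishes at $0$, and has error at most $1/(16R)$.

Since $|\tau|\le2$ on $[-1,1]$, its Chebyshev coefficients are at most $4$ in absolute value. The weight of $T_j$ is at most $3^j$, so $\tau$ has weight $e^{O(R)}$. The polynomial
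$$Q(s,t):=\frac{s+t}2-2R\,\tau\Bigl(\frac{s-t}{4R}\Bigr)$$
has all the required properties. ∎

**Proof of Lemma 6.** (a) The function $e^{(z_1^2+\dots+z_n^2)/2}F(z)=\sum_\alpha c_\alpha z^\alpha$ is bounded by $M_1:=Me^{\rho^2/2}$ on the complex ball of radius $\rho$. Its homogeneous part of degree $j$ is invariant and, by Cauchy's estimate, is bounded by $M_1(|z|/\rho)^j$. So
$$k(x):=e^{-|x|^2/2}\sum_{|\alpha|\le D}c_\alpha x^\alpha$$
is invariant and has the stated error.

On the unit sphere of $\mathbb C^n$ the monomials are orthogonal, and the mean of $|z^\alpha|^2$ is $\alpha!\,(n-1)!/(n-1+|\alpha|)!$ (Rudin, 1980, Propositions 1.4.8 and 1.4.9). For $|\alpha|\le D$, this is at least $\alpha!\,(n+D)^{-D}$. Therefore $\|k\|^2=\sum_{|\alpha|\le D}\alpha!\,c_\alpha^2\le(n+D)^DM_1^2$.

(b) Obtain $h_0$ by restricting the density of $h$ to the ball $|\xi|\le\Lambda$, where $\Lambda^2:=2n+8\log(8R)$. By Markov's inequality applied to $e^{|\xi|^2/4}$,
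$$\int_{|\xi|>\Lambda}\mu\le2^{n/2}e^{-\Lambda^2/4}\le(8R)^{-2}.$$
The Cauchy–Schwarz inequality then gives $|h-h_0|\le1/8$.

To a function $c+\int e^{i\langle\xi,x\rangle}\psi(\xi)\,d\xi$, assign the norm $|c|+\|\psi\|_{L^1}+\|\psi\|_{L^2}$. This norm is submultiplicative, by Young's inequality. The $L^1$ and $L^2$ norms of the density of $h_0$ are at most $R$, so $h_0+\gamma$ and $h_0\circ\mathcal T+\gamma$ have norm at most $4R$.

It follows that $P(h_0+\gamma,h_0\circ\mathcal T+\gamma)$ has norm at most $w(4R)^d$. Its constant part is $\beta=P(\gamma,\gamma)$, and its density is supported in $|\xi|\le d\Lambda$. By Section 3 (b),
$$\|k\|\le(2\pi)^{n/4}e^{d^2\Lambda^2/4}\,w\,(4R)^d .$$
The symmetry of $P$ makes $k$ invariant.

(c) For an invariant subspace $E$, let $h_E$ be the orthogonal projection of $h$ onto the closed span of $\{K(\cdot,x):x\in E\}$. Since the kernel factorizes, $h_E(x)=u(x_E)e^{-|x-x_E|^2/2}$ for some $u$ with $\|u\|=\|h_E\|\le R$.

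Start from an invariant line $E$. While some $x$ has $|h(x)-h_E(x)|>1/8$, replace $E$ by $E':=E+\operatorname{span}\{x,\mathcal Tx\}$. Then $h_{E'}(x)=h(x)$, so
$$\|h_{E'}\|^2-\|h_E\|^2=\|h_{E'}-h_E\|^2>1/64 .$$
The process stops after at most $64R^2$ steps. ∎

**Proof of Theorem 1.** *Lower bounds.* Given a large $v$, choose $\delta$ to match the value of $v$ in Theorem 2, and apply Lemma 3. For (a), use Example A, which lies in the ball of radius $B$ when $\delta$ is small. For (b), use Example B. For (c), use Example C with radius $\min\{B,1\}$ and with $N$ large enough that the second term attains the minimum defining $W$.

*Upper bounds.* Let $f=h+\gamma$ be optimal, and put $R:=\sqrt{2v}$ and $L:=\log R$. Then $\|h\|\le R$. If $|\gamma|>R+1$, reducing $|\gamma|$ to $R+1$ increases no loss. So we may assume $|\gamma|\le R+1$, whence $|f|\le2R+1$ on $\mathbb R^n$. In each case we construct a classifier $g$ that satisfies the hypothesis of Lemma 4, and bound its norm and bias.

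(a) Let $F:=P(f,f\circ\mathcal T)$, with $P$ from Lemma 5, and let $\rho:=\sqrt L$. By (2), $|f|=O(R^2)$ on the complex ball of radius $\rho$. So $|F|\le e^{O(L^2)}$ there.

For large $v$, one has $\rho\ge\max\{2B,1\}$ and $\log(\rho/B)\ge\frac14\log L$. Lemma 6 (a), with a suitable $D=O(L^2/\log L)$, gives an invariant $k$ within $1/2$ of $F$ on the real ball of radius $B$, with
$$\log\|k\|\le O\bigl(L^2+D\log(n+D)\bigr)=O(L^2).$$
Take $g:=2k$.

(b) With $h_0$ from Lemma 6 (b), take $g:=P(h_0+\gamma,h_0\circ\mathcal T+\gamma)=k+\beta$. Wherever $|f|\ge1/2$, the function $h_0+\gamma$ has the sign of $f$ and absolute value in $[1/4,3R]$. So Lemma 5 (a) gives the hypothesis of Lemma 4. By Lemma 6 (b),
$$\|k\|+|\beta|\le\exp\bigl(O(L^2(n+L))\bigr)=\exp\bigl(O(L^3)\bigr).$$

(c) Take $E$ and $u$ from Lemma 6 (c). It suffices to find an invariant $k$ in the Gaussian space on $E$ such that
$$\bigl|k-\min\{u,u\circ\mathcal T\}\bigr|\le1/4\quad\text{on }\{x\in E:|x|\le B\}. \tag{4}$$
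Indeed, $\tilde k(x):=k(x_E)e^{-|x-x_E|^2/2}$ is then invariant and has the same norm as $k$. The factor $e^{-|x-x_E|^2/2}$ is invariant and lies in $(0,1]$, so it commutes with the minimum and does not increase errors. Thus $|\tilde k+\gamma-f_\wedge|\le3/8$ on the ball of radius $B$, and $g:=8(\tilde k+\gamma)$ satisfies the hypothesis of Lemma 4.

Let $F:=Q(u,u\circ\mathcal T)$, which is within $1/8$ of $\min\{u,u\circ\mathcal T\}$ on $E$. On the complex ball of radius $\rho:=\max\{2B,1\}$, one has $|u|\le Re^{\rho^2}$. By Lemma 5 (b), $|F|\le e^{O(R)}$ there. Lemma 6 (a), applied on $E$ with a suitable $D=O(R)$, gives (4) and
$$\log\|k\|\le O\bigl(R+D\log(\dim E+D)\bigr)=O(R\log R)=O(\sqrt v\log v).$$

(d) We need (4) with $B=\infty$. Apply Lemma 6 (b) on $E$ to the function $u$, with bias $0$ and the polynomial $Q$. Call the resulting approximation $u_0$, and let $k:=Q(u_0,u_0\circ\mathcal T)$. Its constant part is $Q(0,0)=0$. Since $|u-u_0|\le1/8$ and $|u_0|\le2R$, inequality (4) holds on all of $E$. The degree of $Q$ is $O(R)$, its weight is $e^{O(R)}$, and $\dim E=O(R^2)$. Hence $\log\|k\|\le O(R^4)=O(v^2)$. ∎

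**Proof of Theorem 3.** Let $\mathcal Tx=-x$. Label the points $\pm(1,0)$ by $\pm1$, and place $2m$ equally spaced unsupervised points on the circle $|x|=1/2$. The function $(8x_1+6)e^{-|x|^2/2}$ has no loss and squared norm $100$, so $V\le50$.

An antisymmetric $h$ vanishes somewhere on the circle. If $\|h\|\le m^{1/3}$, then by (2) one has $|h|\le1/2$ on an arc of length $m^{-1/3}$. This arc contains at least $2m^{2/3}/\pi-1$ of the points. Therefore
$$V^{\rm anti}\ge\min\bigl\{m^{2/3}/2,\ C(m^{2/3}/\pi-1/2)\bigr\}.\qquad∎$$

**Proof of Theorem 4.** (a) Let $f$ be optimal, and let $\bar f:=(f+f\circ\mathcal T)/2$. By convexity, neither the norm nor the total supervised loss of $\bar f$ exceeds that of $f$.

The function $\bar f$ takes at most $m$ values on $I_U$. So, with $\varepsilon:=1/(m+1)$, some open interval $(t-\varepsilon,t+\varepsilon)\subseteq(-1,1)$ contains none of them. The symmetric classifier $g:=(\bar f-t)/\varepsilon$ has no unsupervised loss, and $(1-yg)_+\le(1-y\bar f)_+/\varepsilon$ for $y=\pm1$. Hence $\Phi(g)\le(m+1)^2V$.

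For sharpness, let $\mathcal T(x_1,x_2)=(x_1,-x_2)$. Label the points $(\pm1,0)$ by $\pm1$, and take the unsupervised points $(-1+2i\varepsilon,\pm A)$ for $i=1,\dots,m$, where $A\ge2$. The classifier $x_1+2x_2/A$ gives $V\le1/2+2/A^2\le1$.

A symmetric classifier has the form $\lambda x_1+\beta$. If all its losses are at most $\zeta<1$, it passes from at most $-(1-\zeta)$ to at least $1-\zeta$ between two consecutive abscissas. So $\lambda\ge(1-\zeta)(m+1)$. As $C\to\infty$, the losses of an optimal symmetric classifier tend to $0$, because $V^{\rm sym}\le(m+1)^2$. Letting $C\to\infty$ and then $A\to\infty$, the ratio $V^{\rm sym}/V$ tends to $(m+1)^2$.

(b) Let $G$ be the Gram matrix. The least squared norm of a function with value vector $u$ on the training vectors is $u^\top G^{-1}u$. Let $h+\gamma$ be optimal, let $u,u'$ be the value vectors of $h$ and $h\circ\mathcal T$, and let $u^\vee,u^\wedge$ be their entrywise maximum and minimum. Then
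$$u_i^\vee u_j^\vee+u_i^\wedge u_j^\wedge\ge u_iu_j+u_i'u_j',$$
with equality for $i=j$. By the sign condition on $G^{-1}$, the minimum-norm interpolants $h^\vee,h^\wedge$ of $u^\vee,u^\wedge$ satisfy $\|h^\vee\|^2+\|h^\wedge\|^2\le2\|h\|^2$. They are invariant by uniqueness. At each training vector their two values are a permutation of those of $h$ and $h\circ\mathcal T$. Hence $\Phi(h^\vee+\gamma)+\Phi(h^\wedge+\gamma)\le2V$. ∎
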